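\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\e{\varepsilon}

\title{On the characterization of ergodic systems\\ generated by two-coloring exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random sequence is $k$-coloring exchangeable if every measurable coloring of its values with $k$ colors produces an exchangeable sequence. Bladt and Shaiderman asked whether two colors suffice for exchangeability. We show that they do not, and that in the ergodic case the only dynamical restriction is one of entropy. For $k\ge2$ and a non-degenerate law $\mu$, an invertible ergodic system carries a $k$-coloring exchangeable sequence with marginal $\mu$ if and only if its entropy is at least the supremum of the entropies of the $k$-colorings of $\mu$. We also determine when the sequence can generate the system. For non-atomic $\mu$, every invertible ergodic system of entropy at least $\log 2$, and no other, is generated by a sequence all of whose finite subsamples have empirical distributions with exactly the iid law.
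\end{abstract}

\section{Introduction}

Exchangeability expresses the belief that the order of a sample carries no information. For infinite sequences it is a rigid assumption. By de Finetti's theorem it forces a mixture of independent and identically distributed (iid) sequences, so an ergodic exchangeable sequence is iid. It is therefore natural to ask which weaker conditions have the same effect. See \cite{Aldous,Kallenberg} for the general theory.

Let $\xi=(\xi_n)$ be a finite or infinite random sequence in a standard Borel space $S$. Bladt and Shaiderman \cite{BS} gave the first complete proof of a criterion stated by Kallenberg \cite{Kallenberg}: $\xi$ is exchangeable if and only if its empirical distributions $\eta_n=n^{-1}\sum_{i=1}^n\delta_{\xi_i}$ form a reverse, measure-valued martingale. Their treatment of binary sequences led them to the case $k=2$ of the following notion.

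\begin{definition}
Let $k\ge 2$. A \emph{$k$-coloring} is a measurable map $f:S\to[k]:=\{1,\dots,k\}$. The sequence $\xi$ is \emph{$k$-coloring exchangeable} if $(f(\xi_n))$ is exchangeable for every $k$-coloring $f$.
\end{definition}

They asked whether two-coloring exchangeability implies exchangeability \cite[Section 2.2]{BS}. A small example shows that it does not. The aim of this paper is to find what replaces de Finetti's conclusion for ergodic sequences, that is, to determine which dynamics are compatible with exchangeable colorings.

By a \emph{system} we mean an invertible ergodic measure-preserving transformation $T$ of a standard probability space $(\Omega,\F,P)$. Its Kolmogorov--Sinai entropy is denoted by $h(T)$. An \emph{observable} is a measurable map $g:\Omega\to S$, which we identify with the stationary sequence $\xi_n=g\circ T^n$, $n\in\Z$. It is \emph{generating} if $\sigma(\xi)=\F$ modulo null sets. In that case $T$ is isomorphic to the shift on $\xi$. For a law $\mu$ on $S$, let $H(\mu)$ be its Shannon entropy, which is infinite unless $\mu$ is purely atomic, and put
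\[
h_k(\mu):=\sup\{H(f_*\mu): f\text{ is a $k$-coloring}\}\le\log k .
\]
By ergodicity and de Finetti's theorem, an observable is $k$-coloring exchangeable exactly when all its $k$-colorings are iid.

\begin{theorem}\label{Main}
Let $k\ge2$, let $\mu$ be a law on $S$ which is not a point mass, and let $T$ be a system.
\begin{enumerate}
\item[(i)] $T$ has a $k$-coloring exchangeable observable with law $\mu$ if and only if $h(T)\ge h_k(\mu)$.
\item[(ii)] $T$ has a generating $k$-coloring exchangeable observable with law $\mu$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $h_k(\mu)\le h(T)<H(\mu)$;
\item[(b)] $h(T)=H(\mu)=\infty$;
\item[(c)] $H(\mu)<\infty$ and $T$ is isomorphic to the Bernoulli shift with base $\mu$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For non-atomic $\mu$ we have $h_k(\mu)=\log k$, and the case $k=2$ can be phrased through empirical distributions.

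\begin{corollary}\label{Cor}
Let $\mu$ be non-atomic and let $T$ be a system. Then $h(T)\ge\log2$ if and only if $T$ has a generating observable such that, for every finite $I\subset\Z$, the random measure $\sum_{i\in I}\delta_{\xi_i}$ has the same law as for an iid sample from $\mu$.
\end{corollary}

Thus a single fair bit per unit of time suffices to produce a stationary sequence of uniform variables on which every symmetric statistic of every fixed subsample has exactly its iid distribution. Such a sequence need not be mixing.

When $\mu$ has at most $k$ points, part (i) is Sinai's factor theorem \cite{Sinai}. In general, Sinai's theorem gives for each coloring $f$ an iid factor with law $f_*\mu$, and these factors are unrelated to one another. Part (i) obtains all of them, possibly a continuum, as colorings of one observable, at no additional cost in entropy. Part (ii) adds the conclusion of Krieger's generator theorem \cite{Krieger}. The closest earlier results known to us are those of Grillenberger and Krengel \cite{GK}, who prescribe one finite-dimensional marginal of a generator, and of Smorodinsky and Thouvenot \cite{ST}, who span a system of finite positive entropy by three Bernoulli factors. Quas and Soo \cite{QS} add a different constraint, monotonicity, to Sinai's theorem for Bernoulli sources.

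We work in a compact space of joinings, following Burton and Rothstein (see \cite{BKS}). The usual proofs make a process approximately iid and then correct it. Here a correction of one coloring would disturb the others, so we keep all colorings exactly iid at every stage. On a block of length $m$ this amounts to about $e^{mh_k(\mu)}$ linear equations. A randomized code which is extreme subject to these equations randomizes on at most that many inputs, and entropy makes those inputs negligible. The removal of randomization through extreme points is an old idea, found in \cite{DWW} and in the Shapley--Folkman lemma.

The paper is organized as follows. Section \ref{Sec2} answers the question of \cite{BS} for every length and every number of colors, and solves the marginal problem raised there. Section \ref{Sec3} contains the proof of Theorem \ref{Main}. Section \ref{Sec4} discusses predictive distributions and other index sets.

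\section{Finite Case and the Marginal Problem}\label{Sec2}

\subsection{The Finite Case}

\begin{lemma}\label{Parity}
Let $s_0,\dots,s_k\in S$ and let $f$ be a $k$-coloring. The law of $(f(s_{\pi(0)}),\dots,f(s_{\pi(k)}))$ is the same whether $\pi$ is uniform on the even permutations, on the odd permutations, or on all permutations.
\end{lemma}

\begin{proof}
Two of the $k+1$ colors $f(s_j)$ agree. Composing $\pi$ with the corresponding transposition changes its parity and leaves the colored word unchanged.
\end{proof}

\begin{proposition}\label{Finite}
Let $k\ge2$ and $2\le n\le\infty$. All $k$-coloring exchangeable sequences of length $n$ in $S$ are exchangeable if and only if $k\ge\min(|S|,n+1)$.
\end{proposition}

\begin{proof}
If $k\ge|S|$, use an injective coloring. Suppose that $k\ge n+1$. It suffices to check the symmetry of $P(\xi_1\in E_1,\dots,\xi_n\in E_n)$ when any two of the $E_i$ are equal or disjoint. One coloring distinguishes these sets and the remainder of $S$.

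Otherwise $S$ contains distinct points $s_0,\dots,s_k$, and $n\ge k$. Take an infinite iid uniform sequence on these points. If its first $k+1$ entries form an odd arrangement of them, interchange the first two entries. By Lemma \ref{Parity} all $k$-colorings remain iid. However, the prefixes $(s_0,s_1,s_2,\dots,s_{k-1})$ and $(s_1,s_0,s_2,\dots,s_{k-1})$ now have probabilities in the ratio $(k+2):k$.
\end{proof}

\subsection{The Marginal Problem}

It is observed in \cite{BS} that a positive answer to the question would require the de Finetti measures of the colorings to be the marginals of one measure on a simplex. This necessary condition always holds.

\begin{proposition}\label{Marginal}
For every infinite $k$-coloring exchangeable sequence $\xi$ there is an exchangeable sequence $\zeta$ such that $(f(\xi_n))\stackrel{d}{=}(f(\zeta_n))$ for all $k$-colorings $f$.
\end{proposition}

\begin{proof}
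The $\xi_n$ have a common law $\mu$. Embed $S$ in $\{0,1\}^\N$. By de Finetti's theorem $\eta_n(E)$ converges a.s.\ for every cylinder $E$. Hence $\eta_n$ converges weakly a.s.\ to a random probability measure $\nu$ with mean $\mu$. Approximating in $\mu$-measure by cylinders, we get $\eta_n(E)\to\nu(E)$ in $L^1$ for every Borel set $E$. So $(f(\xi_n))$ is directed by $f_*\nu$, and we may take $\zeta$ conditionally iid with law $\nu$.
\end{proof}

The next statement reduces Corollary \ref{Cor} to Theorem \ref{Main}.

\begin{proposition}\label{Empirical}
Let the $\xi_n$ have a common non-atomic law $\mu$. All two-colorings of $\xi$ are iid if and only if, for every finite $I$, the measure $\sum_{i\in I}\delta_{\xi_i}$ has the same law as for an iid sample from $\mu$.
\end{proposition}

\begin{proof}
The two-colorings are iid exactly when $P(\xi_i\notin E\text{ for all }i\in I)=(1-\mu(E))^{|I|}$ for all $E$ and $I$. This gives sufficiency. Conversely, if they are iid and $i\ne j$, then $P(\xi_i=\xi_j)\le\sum_E\mu(E)^2$ for every finite partition of $S$, so there are no ties. The law of a simple point process is determined by its avoidance probabilities (the R\'enyi--M\"onch theorem), and necessity follows.
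\end{proof}

\section{General Case}\label{Sec3}

Necessity in Theorem \ref{Main} is immediate. An iid coloring $f$ generates a factor of entropy $H(f_*\mu)$, so $h(T)\ge h_k(\mu)$. A generating observable satisfies $h(T)\le H(\mu)$, and if the two sides are equal and finite then it is iid. Sufficiency of (c) is trivial. From now on we assume that $h(T)\ge h_k(\mu)$. Note that $h_k(\mu)>0$.

\subsection{Notation}

Embed $S$ in $\{0,1\}^\N$ by a countable separating family of sets which includes the atoms of $\mu$. We may then assume that $S=\{0,1\}^\N$ and that each atom has a neighborhood carrying no other mass. Write $[s]_d$ for the first $d$ digits of $s$. Let $A_d$ be the set of values of $[s]_d$ of positive probability, called \emph{letters}, and let $\mu_d$ be the induced law on $A_d$. For $a\in A_d$ put $\mu^a:=\mu(\cdot\mid[s]_d=a)$. Then $H(\mu_d)\uparrow H(\mu)$.

We fix increasing $\sigma$-fields $\F_n=T^{-n}\F_0$ generating $\F$, and a finite-valued process $X_n=X_0\circ T^n$ adapted to them, such that
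\[
h:=H(X_1\mid\F_0)\ge h_k(\mu).
\]
If $h(T)<\infty$, let $X_0$ be a finite generator, which exists by Krieger's theorem \cite{Krieger}, and let $\F_n=\sigma(X_i:i\le n)$. Then $h=h(T)$. If $h(T)=\infty$, we use the Rokhlin--Sinai theorem \cite{RS}: every system has such a filtration with $H(\F_1\mid\F_0)=h(T)$. Some finite-valued $\F_1$-measurable $X_1$ then satisfies $H(X_1\mid\F_0)>\log k$.

Write $X_1^n=(X_1,\dots,X_n)$ and $q_i(x)=P(X_i=x\mid\F_{i-1})$. By the ergodic theorem,
\begin{equation}\label{SMB}
-\frac1n\log\prod_{i=1}^n q_i(X_i)\to h\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{Spread}
Let $h'<h$, and let $\Gamma_n$ be $\F_0$-measurable random sets of at most $e^{nh'}$ words. Then $P(X_1^n\in\Gamma_n)\to0$. In particular, $P$ is non-atomic on $\F_0$.
\end{lemma}

\begin{proof}
Take $h'<h''<h$ and let $D_n=\{\prod_{i\le n}q_i(X_i)\le e^{-nh''}\}$. For each word $x$, successive conditioning gives, with $0/0=0$,
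\[
P(\{X_1^n=x\}\cap D_n\mid\F_0)\le e^{-nh''}E\Big(\prod_{i=1}^n\frac{\mathbf 1\{X_i=x_i\}}{q_i(x_i)}\,\Big|\,\F_0\Big)\le e^{-nh''}.
\]
Sum over $x\in\Gamma_n$ and use (\ref{SMB}). An atom of $\F_0$ would give an atom of $\F_n$ of the same mass for every $n$. Since $X_1^n$ is constant on it, this contradicts the first claim.
\end{proof}

We may take $\Omega$ to be a compact metric space and $T$ a homeomorphism. Let $\theta$ be the shift on $S^\Z$. The $T\times\theta$-invariant laws $\lambda$ on $\Omega\times S^\Z$ with first marginal $P$ form a compact metrizable space, whose elements we call \emph{joinings}.

A \emph{test function} is a measurable $\varphi:\Omega\times S^\Z\to[-1,1]$ which depends on $\xi$ only through $[\xi_i]_d$, $|i|\le\rho$, for some $d$ and $\rho$. The maps $\lambda\mapsto\lambda\varphi:=\int\varphi\,d\lambda$ are continuous, because the first marginal is fixed, and they generate the topology. For a word $w$ of length $n$ put
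\[
\varphi_n(\omega,w):=\frac1n\sum_{\rho<i\le n-\rho}\varphi(T^i\omega,\theta^iw).
\]
If $w'$ has length $n$ and extends a word $w$ of length $m$, then
\begin{equation}\label{Prefix}
|\varphi_n(\omega,w')-\varphi_m(\omega,w)|\le 2(n-m)/n .
\end{equation}

\subsection{Codes and Towers}

\begin{definition}
A \emph{code} of length $n$ and depth $d$ is an $\F_n$-measurable probability kernel $\kappa$ from $\Omega$ to $A_d^n$. Its \emph{output} is obtained by drawing $w$ from $\kappa(\omega,\cdot)$ and then drawing $\xi_i$ from $\mu^{w_i}$ independently. The code is \emph{admissible} if, for every $k$-coloring $f$, the variables $f(\xi_1),\dots,f(\xi_n)$ are conditionally iid with law $f_*\mu$ given $\F_0$.
\end{definition}

A code can be regarded as a code of any larger depth with the same output, and we do so whenever needed. The \emph{blank} code outputs an iid sample from $\mu$ independent of $\omega$. To \emph{run} $\kappa$ at time $t$ means to generate $\xi_{t+1},\dots,\xi_{t+n}$ from $\kappa(T^t\omega,\cdot)$ with fresh randomization. Codes are \emph{concatenated} by running them one after another.

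Let $\lambda_\kappa$ be the joining obtained by running $\kappa$ at all times in a residue class modulo $n$, chosen uniformly and independently of $\omega$. Define
\[
\J:=\text{the closure of }\{\lambda_\kappa:\kappa\text{ admissible}\}.
\]
For a test function put $G_\varphi(\omega):=\sum_w\kappa(\omega,w)\varphi_n(\omega,w)$ and $\kappa\varphi:=EG_\varphi$. Then
\begin{equation}\label{Periodic}
|\lambda_\kappa\varphi-\kappa\varphi|\le2\rho/n .
\end{equation}

An \emph{$n$-base} is a set $B\in\F_0$ such that $B,T^{-1}B,\dots,T^{-n+1}B$ are disjoint. Let $\lambda_{\kappa,B}$ be the joining obtained by running $\kappa$ at all times $t$ with $T^t\omega\in B$ and filling the other positions with blanks. Let $\kappa_N^B$ be the code of length $N$ obtained in the same way from the times $0\le t\le N-n$. Splitting according to the position of $0$ in its block, we find
\begin{equation}\label{Tower}
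|\lambda_{\kappa,B}\varphi-nE(G_\varphi;B)|\le1-nP(B)+2\rho/n .
\end{equation}

\begin{lemma}\label{Codes}
Let $\kappa$ be an admissible code of length $n$, and let $B$ be an $n$-base.
\begin{enumerate}
\item[(a)] Concatenations of admissible codes, and the codes $\kappa_N^B$, are admissible.
\item[(b)] Under every $\lambda\in\J$, every $k$-coloring $f$ of $\xi$ is iid with law $f_*\mu$.
\item[(c)] For every test function, $\varphi_N$ evaluated at the output of $\kappa_N^B$ converges in probability to $\lambda_{\kappa,B}\varphi$. Moreover, $\lambda_{\kappa,B}\in\J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $f$ and a word $c$ of colors of positive probability. For $\kappa$ run at time $t$, put
\[
\Lambda_t:=\frac{P(f(\xi_i)=c_i,\ t<i\le t+n\mid\omega)}{\prod_{t<i\le t+n}\mu(f=c_i)} .
\]
This variable is $\F_{t+n}$-measurable, and $E(\Lambda_t\mid\F_t)=1$. The claim for concatenations follows by successive conditioning. For $\kappa_N^B$, let $\Pi_s$ be the product of the $\Lambda_t$ over $0\le t<s$ with $T^t\omega\in B$. Then
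\[
\Pi_{s+1}-\Pi_s=\mathbf 1_B(T^s\omega)\,\Pi_s\,(\Lambda_s-1).
\]
On $\{T^s\omega\in B\}$ all earlier visits to $B$ occur by time $s-n$, so $\mathbf 1_B(T^s\omega)\Pi_s$ is $\F_s$-measurable. Hence $E(\Pi_s\mid\F_0)=1$ for all $s$, as required.

(b) For $\lambda_\kappa$ this follows from (a). It passes to limits when $f$ depends on finitely many digits. In particular each $\xi_n$ has law $\mu$, and any $f$ can be approximated by such colorings in $\mu$-measure.

(c) Given $\omega$, the sequence under $\lambda_{\kappa,B}$ consists of independent blocks of length at most $n$. So the conditional variance of $\varphi_N$ is $O(1/N)$, while its conditional mean converges to $\lambda_{\kappa,B}\varphi$ by the ergodic theorem. Passing to $\kappa_N^B$ affects at most $2n$ positions. Finally, (\ref{Periodic}) shows that the joinings $\lambda_{\kappa_N^B}\in\J$ converge to $\lambda_{\kappa,B}$.
\end{proof}

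We need an adapted form of Rokhlin's tower lemma.

\begin{lemma}\label{Rokhlin}
Given $n$, $\e>0$ and finitely many measurable $G_j:\Omega\to[-1,1]$, there is an $n$-base $B$ with $nP(B)>1-\e$ and $|nE(G_j;B)-EG_j|<\e$ for all $j$.
\end{lemma}

\begin{proof}
Include the constant $1$ among the $G_j$. Choose $C\in\F_0$ with $0<P(C)<\e/n$. The variable $R(\omega):=\min\{r\ge0:T^{-r}\omega\in C\}$ is a.s.\ finite and $\F_0$-measurable, and $P(R<n)<\e$. For $0\le i<n$ let $B_i:=\{R\ge n,\ R\equiv i \bmod n\}$. The signed measures
\[
D\mapsto E\big(G_j;\,B_i\cap\{T^{-R}\omega\in D\}\big),\qquad D\in\F_0,\ D\subset C,
\]
are absolutely continuous with respect to $P$, hence non-atomic. By Lyapunov's convexity theorem, $C$ splits into sets $C_0,\dots,C_{n-1}\in\F_0$ which share each of these measures equally. Put $B:=\bigcup_i B_i\cap\{T^{-R}\omega\in C_i\}$. Then $B\in\F_0$ and $nE(G_j;B)=E(G_j;R\ge n)$.

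Suppose that $\omega$ and $T^t\omega$ lie in $B$, with $0<t<n$. Since $R(T^t\omega)\ge n$, both points have the same last visit to $C$. So $R(T^t\omega)=R(\omega)+t$ and $R(\omega)$ are congruent modulo $n$, which is impossible.
\end{proof}

\begin{lemma}\label{Long}
Let $\lambda\in\J$, $\e>0$ and finitely many test functions $\varphi$ be given. There are admissible codes $\kappa_m$ of length $m$, all of one depth, for which each $\varphi_m$ converges in probability to a constant within $\e$ of $\lambda\varphi$.
\end{lemma}

\begin{proof}
Choose $\lambda_\kappa$ close to $\lambda$. Concatenating $\kappa$ with itself does not change $\lambda_\kappa$, so we may assume that $\rho/n$ is small. By (\ref{Periodic}), (\ref{Tower}) and Lemma \ref{Rokhlin}, some $\lambda_{\kappa,B}$ is close to $\lambda$. Take $\kappa_m=\kappa_m^B$ and apply Lemma \ref{Codes}.
\end{proof}

\subsection{Removing the Randomization}

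The threshold $h_k(\mu)$ enters through the following count.

\begin{lemma}\label{Rank}
For every $\gamma>0$ there is $\tau>0$ such that the following holds for each sufficiently large $d$ and then for all large $m$. Let $W_m$ be the set of words in $A_d^m$ whose letter frequencies are within $\tau$ of $\mu_d$ in $\ell^1$. The restrictions to $W_m$ of all the functions
\begin{equation}\label{Products}
w\mapsto\prod_{i=1}^m\mu^{w_i}(f=c_i),\qquad f\text{ a $k$-coloring},\ c\in[k]^m,
\end{equation}
span a space of dimension at most $e^{m(h_k(\mu)+\gamma)}$.
\end{lemma}

\begin{proof}
Choose $\tau$ so that laws on $[k]$ at $\ell^1$-distance at most $2k\tau$ have entropies differing by at most $\gamma/2$. Call a letter \emph{heavy} if its mass is at least $\tau$, and \emph{light} otherwise. For large $d$, the measure $\mu^a$ is a point mass for every heavy $a$. Indeed, otherwise K\"onig's lemma would give an atom with other mass in each of its neighborhoods.

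Suppose that (\ref{Products}) is positive at some $w\in W_m$. Then $c$ is constant on the occurrences of each heavy letter. So the color frequencies of $c$ are within $\tau$ of $\sum_a\mu_d(a)p_a$, where the $p_a$ are laws on $[k]$ which are point masses for heavy $a$.

Lay out the light letters as consecutive intervals of lengths $\mu_d(a)$. Cut their union into $k$ consecutive pieces, the $j$th of length $\sum_{a\text{ light}}\mu_d(a)p_a(j)$. Give each light letter the color of the piece containing its left endpoint, and let the heavy letters keep their colors. This misplaces mass at most $(k-1)\tau$. We obtain a coloring $f'$ such that the frequencies of $c$ are within $2k\tau$ of $f'_*\mu$. Their entropy is therefore at most $h_k(\mu)+\gamma/2$, and there are at most $(m+1)^ke^{m(h_k(\mu)+\gamma/2)}$ such words $c$.

For fixed $c$, the function (\ref{Products}) depends on $w$ only through the numbers of occurrences of the pairs $(w_i,c_i)$. There are at most $(m+1)^{k|A_d|}$ arrays of such numbers. Multiplying the two bounds proves the lemma.
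\end{proof}

\begin{proposition}\label{Encode}
Let $\lambda\in\J$, $d_0\in\N$, $\e>0$ and test functions $\varphi^1,\dots,\varphi^\ell$ be given. There are $\lambda'\in\J$ and a measurable $\Phi:\Omega\to A_{d_0}$ such that
\[
\lambda'\big([\xi_0]_{d_0}\ne\Phi(\omega)\big)<\e\qquad\text{and}\qquad|\lambda'\varphi^j-\lambda\varphi^j|<\e\quad\text{for all }j.
\]
\end{proposition}

\begin{proof}
We may assume $\e<1$. Let $\delta=\e/7$, and choose $\gamma>0$ with $(1-\delta)(h_k(\mu)+\gamma)<h$. Take the codes $\kappa_m$ of Lemma \ref{Long} with accuracy $\delta$, at a depth $d\ge d_0$ large enough for Lemma \ref{Rank} and for the test functions. Put $n=\lceil m/(1-\delta)\rceil$. Below, $o(1)$ refers to $m\to\infty$.

Let $\psi_1,\dots,\psi_D$ be a basis of the space in Lemma \ref{Rank}. For some $h'<h$ and all large $m$ we have $D+\ell\le e^{nh'}$. By admissibility the letter counts of the output are binomial, so the output word lies in $W_m$ with probability $1-o(1)$.

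By martingale convergence, there is a finite-valued $\F_n$-measurable $Z$ which determines $X_1^n$ and for which $E(\kappa_m\mid\F_0,Z)$ is within $\delta$ of $\kappa_m$ in expected $\ell^1$-distance. Write
\[
p(z)=P(Z=z\mid\F_0),\quad K(Z,w)=E(\kappa_m(\cdot,w)\mid\F_0,Z),\quad u_j(Z,w)=E(\varphi^j_m(\cdot,w)\mid\F_0,Z),
\]
where $p$, $K$ and $u_j$ are $\F_0$-measurable finite arrays. Consider the polytope of arrays $K'(z,w)\ge0$, $w\in W_m$, which give the same values as $K$ to the linear forms
\begin{align}
&\sum_{w\in W_m}K'(z,w) &&\text{for every }z,\label{L1}\\
&\sum_z\sum_{w\in W_m}p(z)K'(z,w)\psi_i(w) &&\text{for }i\le D,\label{L2}\\
&\sum_z\sum_{w\in W_m}p(z)K'(z,w)u_j(z,w) &&\text{for }j\le\ell.\label{L3}
\end{align}
It is compact and non-empty. Let $K'$ be its lexicographically least point, which is extreme and $\F_0$-measurable. Set $K'=K$ outside $W_m$.

Let $\kappa'$ be the code of length $n$ which draws $m$ letters from $K'(Z,\cdot)$ and then appends $n-m$ blanks. By (\ref{L1}) it is a probability kernel, and its first $m$ letters still form a word of $W_m$ with probability $1-o(1)$. By (\ref{L2}), every function (\ref{Products}) has the same conditional expectation given $\F_0$ as under $\kappa_m$. So $\kappa'$ is admissible. By (\ref{L3}), the choice of $Z$, and (\ref{Prefix}),
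\[
|\kappa'\varphi^j-\lambda\varphi^j|\le4\delta+o(1).
\]

At an extreme point, the columns of the linear system which correspond to positive entries are linearly independent. If $L$ of the row sums (\ref{L1}) are positive, then $K'$ thus has at most $L+D+\ell$ positive entries with $w\in W_m$. Hence at most $D+\ell$ rows contain two or more such entries. These rows form an $\F_0$-measurable set, and $Z$ determines $X_1^n$. By Lemma \ref{Spread}, $Z$ belongs to this set with probability $o(1)$.

Let $w^*(\omega)$ maximize $K'(Z,\cdot)$ over $W_m$. Let $G(\omega)$ be the conditional probability that the first $m$ output letters differ from $w^*(\omega)$. We have shown that $EG=o(1)$. Apply Lemma \ref{Rokhlin} with accuracy $\delta$ to $G$ and to the functions $G_{\varphi^j}$ of $\kappa'$, and put $\lambda'=\lambda_{\kappa',B}\in\J$. By (\ref{Tower}),
\[
|\lambda'\varphi^j-\lambda\varphi^j|\le6\delta+o(1).
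\]
If $T^{-i}\omega\in B$ for some $1\le i\le m$, let $\Phi(\omega)$ be the first $d_0$ digits of $w_i^*(T^{-i}\omega)$. Define $\Phi$ arbitrarily elsewhere. Its error probability is at most $1-mP(B)+mE(G;B)\le3\delta+o(1)$. It remains to take $m$ large.
\end{proof}

\subsection{Recovering the System}

In this subsection we assume (a) or (b) of Theorem \ref{Main}. Equivalently, we are in one of two cases:
\[
\text{Case I: }H(\mu)=\infty;\qquad\qquad\text{Case II: }h=h(T)<H(\mu)<\infty .
\]
Let $Y_n=Y_0\circ T^n$, where $Y_0$ is finite-valued and $\F_0$-measurable. In Case I it is arbitrary, and in Case II we take $Y=X$.

In both cases $H(\mu)>h_k(\mu)$, so $\mu$ is not carried by $k$ points. Fix distinct letters $a_0,\dots,a_k$ of a common depth. A group of $k+1$ consecutive entries is \emph{usable} if its letters form an arrangement of $a_0,\dots,a_k$. It is then even or odd. We can \emph{set the parity} of a usable group by interchanging its first two entries if necessary. Given that a group of an iid sample is usable, it is a uniform permutation of independent samples from $\mu^{a_0},\dots,\mu^{a_k}$. By Lemma \ref{Parity}, setting its parity does not change the conditional law of any $k$-coloring.

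We first show how to write a message which no coloring can see.

\begin{lemma}\label{Silent}
There are $\beta>0$ and a depth $d$ with the following property. For large $r$ there are laws $Q_u$ on $A_d^r$, $1\le u\le e^{\beta r}$, each of which is admissible as a constant code, such that $u$ can be recovered from a sample of $Q_u$ with error probability tending to $0$ uniformly in $u$. In Case I, $\beta$ may be arbitrarily large.
\end{lemma}

\begin{proof}
Cut an iid sample into groups of length $k+1$. With probability tending to $1$, at least a fixed positive fraction of the groups are usable. Write the binary digits of $u$ in the parities of the first usable groups. Conditioning on which groups are usable, we see that all colorings remain iid. This proves the lemma for some $\beta>0$.

In Case I, let $\beta$ be given and choose $d$ with $H(\mu_d)>\beta+4\log k$. Consider the laws on permutations $\pi$ of $[r]$ under which $c\circ\pi$ is a uniform rearrangement of $c$ for every $c\in[k]^r$. They form a non-empty polytope defined by non-negativity and $k^{2r}$ equations. An extreme point $\nu$ therefore has a support $\Sigma$ of size at most $k^{2r}$.

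Let $\mathcal O\subset A_d^r$ be the class of all rearrangements of some word. Choose a maximal family $w^1,w^2,\dots\in\mathcal O$ such that the sets $w^u\circ\Sigma$ are disjoint. Every word of $\mathcal O$ has the form $w^u\circ\pi'\circ\pi^{-1}$ with $\pi,\pi'\in\Sigma$, so the family has at least $|\mathcal O|k^{-4r}$ members.

To sample $Q_u$, first draw the class $\mathcal O$ of an iid word. If $|\mathcal O|k^{-4r}\ge e^{\beta r}$, which has probability tending to $1$, output $w^u\circ\pi$ with $\pi\sim\nu$. This word determines $u$. Otherwise output a uniform element of $\mathcal O$.

In the first alternative the output has the law of $\zeta\circ\pi$, where the $\zeta_i\sim\mu^{w^u_i}$ are independent of each other and of $\pi$. Replacing $\pi$ by a uniform permutation does not change the law of any $k$-coloring, and it turns $\zeta\circ\pi$ into an iid sample conditioned on $\mathcal O$. So $Q_u$ is admissible.
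\end{proof}

The next proof uses random hashing, as in the Slepian--Wolf theorem \cite{SW} and the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{Write}
There is $\gamma>0$ with the following property. For large $r$ and every $\F_0$-measurable message $u$ with at most $e^{\gamma r}$ values, there is an admissible code of length $r$ from whose output $(Y_1^r,u)$ can be recovered. The error probability tends to $0$ as $r\to\infty$, uniformly over messages. In Case I, $\gamma$ may be arbitrarily large.
\end{lemma}

\begin{proof}
In Case I, write $(Y_1^r,u)$ by Lemma \ref{Silent} with $\beta$ large.

In Case II, choose $d$ and $\alpha<1$ with $\alpha H(\mu_d)>h$, and choose $0<\gamma<h$ with $4\gamma<\beta(1-\alpha)$. Put
\[
r_1=\lfloor\alpha r\rfloor,\qquad M=\lfloor e^{(h-\gamma)r}\rfloor,\qquad M'=\lceil e^{2\gamma r}\rceil .
\]
Take independent uniformly random maps $b$ and $b'$ from $X$-words of length $r$ to $[M]$ and $[M']$, respectively, and $b''$ from $A_d^{r_1}$ to $[M]$.

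By the Shannon--McMillan theorem, a set of at most $e^{(h+\gamma/2)r}$ words contains $X_1^r$ with probability tending to $1$. The probability that another word of this set has the same values of $b$ and $b'$ is at most $e^{(h+\gamma/2)r}/(MM')\to0$. So $X_1^r$ can be recovered from these two values with vanishing error.

Let $p$ be a probability vector, and let $\tilde p$ be its restriction to the entries not exceeding $e^{-(h-\gamma/2)r}$. Under a random map to $[M]$, the $\tilde p$-mass of each fiber has variance at most $e^{-(h-\gamma/2)r}/M$. Hence the image of $p$ is at expected $\ell^1$-distance at most
\[
2\Big(1-\sum_x\tilde p(x)\Big)+e^{-\gamma r/4}
\]
from the uniform law. For $p=P(X_1^r=\cdot\mid\F_0)$ this tends to $0$ in mean by (\ref{SMB}), because $\F_n$ is the natural filtration of $X$. It also tends to $0$ for $p=\mu_d^{\otimes r_1}$, since $\alpha H(\mu_d)>h$. Fix deterministic maps $b,b',b''$ for which the recovery error and both distances tend to $0$.

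Conditionally on $\F_0$, we can now couple $X_1^r$ with a word $w\sim\mu_d^{\otimes r_1}$ so that $b''(w)=b(X_1^r)$ with overall probability tending to $1$. Draw the first $r_1$ letters from the conditional law of $w$ given $\F_0$ and $X_1^r$. In the remaining $r-r_1$ positions, write $(b'(X_1^r),u)$ by Lemma \ref{Silent}. This pair has at most $e^{4\gamma r}\le e^{\beta(r-r_1)}$ values.

Given $\F_0$, the first part of the output is an iid sample. Given $\omega$ and the first part, the second part has iid colorings. So the code is admissible, and its output determines $(X_1^r,u)$ with vanishing error.
\end{proof}

For a joining $\lambda$, let $e(\lambda)$ be the infimum of $\lambda(Y_0\ne\Psi(\xi))$ over measurable maps $\Psi$. The infimum is unchanged if $\Psi$ is required to be \emph{local}, that is, to depend on finitely many digits of $\xi$.

\begin{proposition}\label{Decode}
We have $\inf_{\J}e=0$. Moreover, for each $\delta\in(0,1)$ there is $\tau(\delta)>0$ with the following property. Given $\lambda\in\J$ with $e(\lambda)<\tau(\delta)$, finitely many test functions $\varphi$ and $\e>0$, there is $\lambda'\in\J$ such that
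\[
e(\lambda')<\e\qquad\text{and}\qquad|\lambda'\varphi-\lambda\varphi|<3\delta\quad\text{for all these }\varphi .
\]
In Case I, no condition on $e(\lambda)$ is needed.
\end{proposition}

\begin{proof}
We prove the second assertion first. Let $0<\e'<\min(\e,\delta/3)$, and take $\kappa_m$ from Lemma \ref{Long} with accuracy at most $\e'$. Put $r=\lfloor\delta m\rfloor$. We construct an $\F_m$-measurable message $u$, with at most $e^{\gamma r}$ values, which together with the output of $\kappa_m$ determines $Y_1^m$ with error probability $o(1)$.

In Case I, take $u=Y_1^m$ and $\gamma$ large. In Case II, choose $\tau=\tau(\delta)$ so small that Hamming balls of radius $2\tau m$ contain at most $e^{\gamma\delta m/2}$ words for large $m$. Take a local $\Psi$ with $\lambda(Y_0\ne\Psi(\xi))<\tau$. Include the indicator of this event among the test functions, and make the accuracy in Lemma \ref{Long} small enough. Applying $\Psi$ along the output of $\kappa_m$ then gives, with probability $1-o(1)$, a word within distance $\tau m$ of $Y_1^m$. Label the $Y$-words of length $m$ greedily, with at most $e^{\gamma\delta m/2}$ labels, so that distinct words within distance $2\tau m$ have different labels. The label $u$ of $Y_1^m$ has the required property.

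Define a code $\kappa'$ of length $n=m+r+k+1$ as follows. With probability $1-\e'$, run $\kappa_m$ and then, at time $m$, the code of Lemma \ref{Write} carrying $u$. With probability $\e'$, use $m+r$ blanks instead. In either event append a \emph{marker}: a blank group of length $k+1$ whose parity is set to even if it is usable. Mixtures of admissible codes are admissible, so $\lambda':=\lambda_{\kappa'}\in\J$. By (\ref{Prefix}) and (\ref{Periodic}),
\[
|\lambda'\varphi-\lambda\varphi|\le3\e'+2\delta+o(1)<3\delta\qquad\text{for large }m.
\]

We claim that under $\lambda'$ the sequence $\xi$ determines the block boundaries a.s. Consider windows of $k+1$ consecutive positions. A window which coincides with a marker is never odd. Any other window meets at most one marker, in at most $k$ positions. Every prescription of letters in those positions extends to a marker word with a repeated letter, and such a word keeps its positive iid probability. Also, the adjacent stretches are blank with probability at least $\e'^2$. So, given $\omega$ and the block boundaries, the window is odd with probability bounded below. Windows $2n$ apart are conditionally independent. Hence the markers occupy the unique residue class modulo $n$ in which no odd window occurs, and the claim follows.

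Once the boundaries are known, $Y$ is recovered on the first $m+r$ positions of a block with error probability at most $\e'+o(1)$. Thus $e(\lambda')\le\e'+o(1)+(k+1)/n<\e$ for large $m$.

The same construction with $m=0$, no message, and $r\to\infty$ gives $\inf_\J e=0$.
\end{proof}

We can now complete the proof.

\begin{proof}[Proof of Theorem \ref{Main}]
Assume (a) or (b). In Case I, choose finite-valued variables $Y_0^j$ which generate $\F_0$, each determining the previous one, and put $\tau_j=1$. In Case II, put $Y_0^j=X_0$ and $\tau_j=\tau(2^{-j})$. We construct joinings $\lambda_j\in\J$ and events
\[
E_j=\{[\xi_0]_j\ne\Phi_j(\omega)\},\qquad E_j'=\{Y_0^j\ne\Psi_j(\xi)\},
\]
with $\Psi_j$ local, such that $\lambda_j(E_j')<\min(2^{-j},\tau_j)$. The indicators of these events are test functions.

The first assertion of Proposition \ref{Decode} gives $\lambda_1$ and $\Psi_1$. Given $\lambda_j$ and $\Psi_j$, Proposition \ref{Encode} gives $\lambda_j'$ and $\Phi_j$ with $\lambda_j'(E_j)<2^{-j}$. We choose them so that $\lambda_j'(E_j')<\tau_j$ and the probabilities of all earlier events change by less than $2^{-j}$. Proposition \ref{Decode} with $\delta=2^{-j}$ then gives $\lambda_{j+1}$ and $\Psi_{j+1}$, and changes the probabilities of all earlier events by less than $3\cdot2^{-j}$.

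Let $\lambda\in\J$ be a limit point of $(\lambda_j)$. For every $j$,
\[
\max\big(\lambda(E_j),\lambda(E_j')\big)\le2^{-j}+\sum_{i\ge j}4\cdot2^{-i}=9\cdot2^{-j}.
\]
Hence under $\lambda$ each digit of $\xi_0$ is a.s.\ a function of $\omega$. So $\xi_0=g(\omega)$ for some observable $g$, and $\xi_n=g(T^n\omega)$ by invariance. By Lemma \ref{Codes}(b), $g$ has law $\mu$ and all its $k$-colorings are iid. Likewise each $Y_0^j$ is a.s.\ a function of $\xi$. The translates of these variables generate $\F$, so $g$ is generating. This proves (ii).

For (i), start from the joining given by the blank code and run the same induction with Proposition \ref{Encode} alone. That proposition uses only $h(T)\ge h_k(\mu)$.
\end{proof}

\section{Exchangeability, Predictive Distributions and Entropy}\label{Sec4}

For an exchangeable sequence, the empirical and the predictive distributions have the same limit, namely the directing measure. By Proposition \ref{Marginal} and its proof, two-coloring exchangeability preserves the empirical half of this statement. The predictive half can fail completely.

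\begin{corollary}
Let $\mu$ be non-atomic and $k\ge2$. There is a stationary ergodic sequence with marginal $\mu$, all of whose $k$-colorings are iid, such that the predictive distribution $p=P(\xi_1\in\cdot\mid\xi_0,\xi_{-1},\dots)$ satisfies $EH(p)\le\log k$. In particular, $p$ is a.s.\ purely atomic.
\end{corollary}

\begin{proof}
Apply Theorem \ref{Main} to a system of entropy $\log k$. For every $d$,
\[
H([\xi_1]_d\mid\xi_0,\xi_{-1},\dots)\le H([\xi_1]_d\mid[\xi_0]_d,[\xi_{-1}]_d,\dots)\le\log k .
\]
The left side increases to $EH(p)$ as $d\to\infty$.
\end{proof}

Exchangeability does not refer to an ordering of the indices, and the existence part of Theorem \ref{Main}(i) extends to other groups, at least above the threshold. We use Seward's theorem \cite[Theorem 1.1]{Seward}: a free ergodic probability-preserving action of a countably infinite group factors onto every Bernoulli shift whose base entropy is at most the Rokhlin entropy of the action.

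\begin{corollary}
Let $k$ and $\mu$ be as in Theorem \ref{Main}. Let a countably infinite group $\Gamma$ act freely and ergodically on a standard probability space, preserving the measure, with Rokhlin entropy greater than $h_k(\mu)$. Then there is an observable $g$ with law $\mu$ such that $(f(g(t\omega)))_{t\in\Gamma}$ is iid for every $k$-coloring $f$.
\end{corollary}

\begin{proof}
By Seward's theorem we may assume that the action is Bernoulli with base $L\times L'$, where $H(L)=h_k(\mu)$ and $H(L')>0$. The full group of the free action on $(L')^\Gamma$ contains an aperiodic transformation (see \cite{Kechris}). Its orbits split $\Gamma$ into bi-infinite lines, equivariantly and as a function of the $L'$-labels. Along each line, apply to the $L$-labels the observable which Theorem \ref{Main}(i) provides for the Bernoulli shift on $L^\Z$. Given the $L'$-labels, different lines are independent, and each $k$-coloring is iid along each line.
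\end{proof}

Finally, let $\xi$ be uniform on $[0,1]$ and generate a system of entropy $\log2$, as in Corollary \ref{Cor}. Every balanced two-coloring of $\xi$ is then a sequence of fair coin tosses which carries all the entropy of the system. Our proof does not show that a single such coloring generates. A positive answer to the following question would be the corresponding form of Ornstein's isomorphism theorem.

\begin{question}
Is there a stationary sequence of uniform variables, all of whose two-colorings are iid, which is a.s.\ determined by each one of its balanced two-colorings?
\end{question}

\end{document}
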